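# Dimension-free estimation of the law of a sparse network from multiple heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ sparse networks on a common set of $n$ nodes, with independent edges whose probabilities lie between $a/n$ and $b/n$ and are otherwise arbitrary. The target is the law of a further network up to relabelling, that is, the joint law of all its summary statistics. For replicated networks we prove that the minimax risk in total variation is of order $m^{-1/2}$, uniformly in $n$. A bounded number of networks therefore suffices, although the model has $\binom n2$ free parameters. When the edge probabilities are $\beta$-Hölder functions of time, we find the minimax rate for every $\beta>0$ and show that it is the same as for Erdős–Rényi networks. No smoothness, low rank or latent geometry across nodes is assumed. We also show that a linear-time resampler for replicated networks attains the rate $m^{-1/2}$ uniformly over any $\exp(n^{1-\varepsilon})$ label-invariant events. Finally, no bounded number of networks suffices if the average degree diverges, or if the node correspondence is lost.

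## 1 Introduction

Many studies record a collection of networks on the same nodes, such as contacts within a group on successive days. Findings are usually reported through summaries that do not depend on the names of the nodes: triangle counts, average path length, eigenvalues or modularity. To assess their variability, one fits a model and draws new networks from it. This raises a basic question. How many networks must be observed before we can generate networks that no summary can tell from real ones?

Chandna and Maugis [5] model such a collection by a multi-graphon, with edge probabilities $\rho_nf(x_i,x_j;z_l)$. They estimate the nodal positions $x_i$, smooth the data, and aim to match an oracle that knows those positions. They then resample from the fit to obtain intervals for path length, transitivity and other summaries. When $\rho_n\asymp1/n$, their theory needs $m$ to grow polynomially in $n$, and they suggest that global summaries should need fewer networks. We determine how many are needed for all such summaries at once.

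Existing theory does not settle this. Work on graphons [10, 15] and on dynamic or multilayer graphons [13, 20, 23] bounds the squared error of the edge probabilities under block or smoothness assumptions. To control total variation through the labelled laws, the mean squared error in $f$ would have to be $o(1/n)$. Network bootstrap theory covers subgraph counts and U-statistics [3, 11, 16, 18], or statistics assumed to have a limit law [17]. For a fixed probability matrix, Shao and Le [21] show that resampling from a natural estimate is biased even for triangle counts in a rank-one model.

We let the edge probabilities vary arbitrarily across node pairs within $[a/n,b/n]$. Our main result, Theorem 1, is that the minimax total variation risk for the law of the unlabelled network at a given time is of order
$$\psi=\min\Big\{1,\ \max\Big(m^{-1/2},\ \big(L\sqrt n/m^{\beta}\big)^{1/(2\beta+1)}\Big)\Big\}, \tag{1.1}$$
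where $L$ is the Hölder constant in time. This rate is unavoidable even if all nodes are known to be identical and only the law of the edge count is wanted. The unknown nodal structure thus costs a constant factor. To our knowledge, no rate free of $n$ was previously known, even for replicated networks.

The proof does not estimate nodal positions. We expand the unlabelled law in the estimation errors of the edge probabilities. Terms of low order are small simultaneously for all events. Terms of high order are exponentially small for each fixed event. We then show that a small group of networks, once its labels are removed, carries too little information about the model to select an event on which the high-order terms are large.

Several ingredients have precedents. Expansions indexed by unlabelled subgraphs, with dense subgraphs treated separately, are used in testing the correlation of random graphs [6, 7, 19]. There the reference law is Erdős–Rényi, whereas ours is an arbitrary mixture over permutations. Han and Niles-Weed [12] obtain dimension-free bounds for permutation mixtures of independent observations, but their results do not cover graphs. We also use the Shtarkov sum from universal coding [22], and a change of measure of the kind used in adaptive data analysis [8].

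## 2 Model elicitation

Let $\mathsf E$ be the set of pairs of distinct nodes in $[n]$. A graph is identified with its edge set and with its adjacency vector. Fix $0<a<b$, assume $n\ge4b$, and put $\mathcal P(a,b)=[a/n,b/n]^{\mathsf E}$. For $P\in\mathbb R^{\mathsf E}$ let
$$B_P(G)=\prod_{e\in G}P_e\prod_{e\notin G}(1-P_e).$$
If $P\in[0,1]^{\mathsf E}$, this is the law of a graph with independent edges. In general it is a signed measure.

**Definition 1 (Sparse heterogeneous networks).** Let $\beta>0$, $L\ge0$ and $\beta_0=\lceil\beta\rceil-1$. The class $\mathcal M(\beta,L)$ consists of the curves $P:[0,1]\to\mathcal P(a,b)$ for which every $f_e=nP_e$ satisfies
$$|f_e^{(\beta_0)}(z)-f_e^{(\beta_0)}(z')|\le L|z-z'|^{\beta-\beta_0}.$$
The data are independent graphs $A_l\sim B_{P(z_l)}$, where $z_l=l/m$ and $l\in[m]$.

Taking $f_{ij}(z)=f(x_i,x_j;z)$ gives the dynamic multi-graphon of [5, 20] with $\rho_n=1/n$, conditionally on the nodal positions. Here the positions may lie in any space, and $f$ need not be normalized or continuous in them. The constant $L$ may depend on $n$ and $m$. Replicated networks correspond to $\beta=1$ and $L=0$.

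**Definition 2 (Unlabelled law).** The unlabelled law of $P$ is
$$Q_P(G)=\frac1{n!}\sum_{\pi}B_P(\pi G),$$
where $\pi$ runs over the permutations of $[n]$. An event or statistic is *invariant* if relabelling leaves it unchanged.

The distance $\mathrm{TV}(Q_P,Q_{P'})$ is the largest value of $|B_P(F)-B_{P'}(F)|$ over invariant events $F$. Write $\mathsf h^2(Q,Q')=\sum_G(\sqrt{Q(G)}-\sqrt{Q'(G)})^2$. Data processing and the subadditivity of $\mathsf h^2$ over products give, for $P,P'\in\mathcal P(a,b)$,
$$\mathrm{TV}(Q_P,Q_{P'})\le\mathsf h(Q_P,Q_{P'})\le\Big(\sum_e\frac{(P_e-P'_e)^2}{P_e(1-P_e)}\Big)^{1/2}\le Cn^{3/2}\|P-P'\|_\infty. \tag{2.1}$$
Constants $c,C$ may change from line to line and never depend on $n$, $m$ or $L$.

*Remark 1.* The labelled law $B_P$ requires order $n^2$ replicated networks. Indeed, perturbing the entries of a constant matrix by $\pm n^{-3/2}$ gives $\exp(cn^2)$ labelled laws with constant pairwise separation and bounded Kullback–Leibler divergences, so Fano's inequality applies.

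## 3 Dimension reduction via removal of node labels

This section gives the two structural facts on which estimation rests. All proofs are in Appendix A.

### 3.1 Sensitivity to edge probabilities

The map $P\mapsto Q_P$ is affine in each coordinate. Writing $\xi^H=\prod_{e\in H}\xi_e$ and $\partial_H=\prod_{e\in H}\partial/\partial P_e$, we have the exact expansion
$$Q_{P+\xi}=\sum_{H\subseteq\mathsf E}\xi^H\,\partial_HQ_P. \tag{3.1}$$
For a signed measure $\nu$ and $P\in[0,1]^{\mathsf E}$, let $\|\nu\|_P^2=\sum_G\nu(G)^2/Q_P(G)$, with $0/0=0$. Then $\|\nu\|_1\le\|\nu\|_P$. We regard $H$ as a graph without isolated nodes, and $\mathrm{aut}(H)$ is its number of automorphisms.

**Proposition 1 (Derivatives).** *Let $H$ have $k\ge1$ edges and $v$ nodes. Let $S$ be a possibly empty set of nodes disjoint from $H$, with $|S|+v\le n/2$. Suppose that $P_e\in[a/n,b/n]$ for $e\not\subseteq S$ and $P_e\in[0,1]$ for $e\subseteq S$. Then, with $C=C(a,b)$,*
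$$\|\partial_HQ_P\|_P^2\le C^k\,\mathrm{aut}(H)\,n^{k-v}.$$

For the labelled law, the corresponding quantity is $n^k$ up to a factor exponential in $k$. Removing labels gains the factor $\mathrm{aut}(H)/n^v$, which is about the reciprocal of the number of copies of $H$. All copies of $H$ together therefore count as a single parameter.

Call a random $\xi\in\mathbb R^{\mathsf E}$ a *$(\sigma,\Lambda)$-noise* if its entries are independent and centred, with $\mathbb E\xi_e^2\le\sigma^2/n$ and $\mathbb E|\xi_e|\le\Lambda/n$.

**Proposition 2 (Decomposition).** *Fix $\Lambda>0$ and $\varepsilon\in(0,1)$, and put $D=n^{1-\varepsilon}$. There are $C$, $n_0$ and $\sigma_0>0$, depending only on $(a,b,\Lambda,\varepsilon)$ and with $\sigma_0^2\le\min(1,\mathrm e^{-6}a/2)$, such that the following holds. If $n\ge n_0$, $P\in\mathcal P(a,b)$ and $\xi$ is a $(\sigma,\Lambda)$-noise with $\sigma\le\sigma_0$, then*
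$$Q_{P+\xi}-Q_P=U+V+R,$$
*where $U,V,R$ are centred signed measures determined by $(P,\xi)$, and*

1. $\mathbb E\|U\|_P^2\le C\sigma^2$;
2. $\mathbb E\|V\|_1\le n^{-2}$;
3. $\mathbb E\,R(F)^2\le(2\sigma^2/a)^D\le \mathrm e^{-6D}$ *for every fixed event $F$.*

*If moreover $\sigma\le n^{-2}$, then $\mathbb E\|Q_{P+\xi}-Q_P\|_P^2\le C\sigma^2$.*

The remainder $R$ need not be small in total variation (see Remark 3). The next result is used to control it.

### 3.2 Information in a group of networks

Fix $r\ge1$. For $\mathbf P=(P_1,\dots,P_r)\in\mathcal P(a,b)^r$ and graphs $Y=(Y^1,\dots,Y^r)$, let
$$q_{\mathbf P}(Y)=\frac1{n!}\sum_\pi\prod_{l=1}^rB_{P_l}(\pi Y^l),\qquad q^*(Y)=\sup_{\mathbf P}q_{\mathbf P}(Y).$$
Thus $q_{\mathbf P}$ is the law of $r$ networks after one common random relabelling. Let $\mathcal T$ be the set of $Y$ in which every node has total degree at most $\Delta=\log n/\sqrt{\log\log n}$.

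**Proposition 3 (Envelope).** *For $n\ge n_0(a,b,r)$,*
$$\sup_{\mathbf P}q_{\mathbf P}(\mathcal T^c)\le n^{-6}\qquad\text{and}\qquad\sum_{Y\in\mathcal T}q^*(Y)\le\exp(n^{7/8}).$$

Any exponent below $1$ would serve. The proof dominates every $q_{\mathbf P}$ by blockmodels with about $n^{3/7}$ blocks.

## 4 Estimation of the unlabelled law

We first give a bound that applies to any design. Fix $\Lambda$, and let $\sigma_0$ be the constant of Proposition 2 for $(a/2,2b,\Lambda,1/8)$. Let $J_1,\dots,J_M$ be disjoint subsets of $[m]$ of size $r$. Attach to them real weights $w_l$ such that, for each $g$,
$$b\sum_{l\in J_g}w_l^2\le\sigma_0^2,\qquad 2b\sum_{l\in J_g}|w_l|\le\Lambda. \tag{4.1}$$
Let $\Theta_\delta$ be the set of $\theta=(P,P_1,\dots,P_m)\in\mathcal P(a,b)^{m+1}$ with
$$\max_{g}\Big\|\sum_{l\in J_g}w_lP_l-P\Big\|_\infty\le\delta n^{-3/2}.$$

**Proposition 4.** *Suppose that $A_l\sim B_{P_l}$ independently. There are $C$ and $n_0$, depending only on $(a,b,\Lambda,r)$, such that for $n\ge n_0$ some estimator $\hat P\in\mathcal P(a,b)$ satisfies*
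$$\sup_{\theta\in\Theta_\delta}\mathbb E\,\mathrm{TV}(Q_{\hat P},Q_P)\le C(M^{-1/2}+\delta).$$

Local polynomial weights within each group give the main result.

**Theorem 1.** *There are $c,C,n_0>0$, depending only on $(a,b,\beta)$, such that for all $n\ge n_0$, $m\ge1$, $L\ge0$ and $z\in[0,1]$,*
$$c\,\psi\le\inf_{\hat Q}\ \sup_{P\in\mathcal M(\beta,L)}\mathbb E\,\mathrm{TV}\big(\hat Q,Q_{P(z)}\big)\le C\psi,$$
*with $\psi$ as in (1.1). The upper bound is attained by an estimator $Q_{\hat P}$ with $\hat P\in\mathcal P(a,b)$. The lower bound holds already when $P_e(\cdot)$ does not depend on $e$.*

There are two regimes.

1. If $L\le(nm)^{-1/2}$, and in particular for replicated networks, the rate is $m^{-1/2}$. A small error $\eta$ requires order $\eta^{-2}$ networks, whatever the number of nodes.
2. If $L>0$ is fixed, consistent estimation is possible exactly when $m/n^{1/(2\beta)}\to\infty$. The law $Q_{P(z)}$ can change almost completely when $z$ moves by a large multiple of $n^{-1/2}$. So when $\beta>1$ and $n^{1/(2\beta)}\ll m\ll\sqrt n$, the target can be nearly singular to the law of every observed network and still be estimated consistently.

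*Remark 2.* For replicated networks and one real statistic chosen in advance, the empirical distribution function already has error $O(m^{-1/2})$. Theorem 1 covers all statistics jointly, including those chosen after seeing the data. In particular, any data-dependent invariant set with $Q_{\hat P}$-probability $1-\alpha$ contains a fresh network with probability within $C\psi$ of $1-\alpha$.

Sparsity and the common node set are both needed.

**Theorem 2.** *Fix $m$ and consider replicated networks. The minimax total variation risk for $Q_P$ has limit inferior at least $1/2$ as $n\to\infty$ in each of the following cases:*

*(a) $P$ ranges over $[a\rho_n,b\rho_n]^{\mathsf E}$, where $n\rho_n\to\infty$ and $b\rho_n\le1/2$;*

*(b) $P$ ranges over $\mathcal P(a,b)$, but each network is observed after its own independent uniform relabelling.*

## 5 Application to resampling networks

The estimator of Theorem 1 is a minimax decision rule, and we do not know how to compute it in polynomial time. The following simple resampler has a weaker guarantee that still covers very large families of statistics.

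> **Algorithm 1: Edge resampler.**
>
> **Input:** networks $A_1,\dots,A_m$ and weights $w_l\ge0$ with sum $1$.
>
> 1. Form $\hat P=\sum_lw_lA_l$.
> 2. Independently, include each pair $e$ with $\hat P_e>0$ in $A^*$ with probability $\hat P_e$.
>
> **Output:** a network $A^*$ with conditional law $B_{\hat P}$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and let $\mathcal F$ be any fixed family of at most $\exp(n^{1-\varepsilon})$ invariant events. There are $C$ and $n_0$, depending only on $(a,b,\varepsilon)$, such that for $n\ge n_0$ Algorithm 1 satisfies*
$$\mathbb E\max_{F\in\mathcal F}\big|B_{\hat P}(F)-B_{P(z)}(F)\big|\le C\Big(\|w\|_2+n^{3/2}\Big\|\sum_lw_lP(z_l)-P(z)\Big\|_\infty\Big).$$
*For $\beta\le1$, equal weights on a suitable window around $z$ give error $O(\psi)$.*

The usual factor $\sqrt{\log|\mathcal F|}$ is absent. For example, $\mathcal F$ may contain every invariant event decided by a program of at most $n^{0.99}$ bits, whatever its running time.

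*Remark 3.* The exponent $1-\varepsilon$ cannot be replaced by one above $1$. Take replicated networks with $a>2$ and $m$ fixed, and put $\lambda=(a+2)/4>1$. With probability tending to one, a fresh network has at least $\lambda n$ edges. Any given graph with that many edges embeds in $\bigcup_lA_l$ with probability at most $n!\,(mb/n)^{\lambda n}\to0$. But $A^*$ always embeds. Algorithm 1 therefore fails on the events "embeds in $G$", where $G$ has at most $bmn$ edges, and there are only $\exp(O(n\log n))$ of these. The estimator of Theorem 1 avoids this memorization of the data.

## 6 Conclusion

For sparse networks on common nodes, estimating the joint law of all invariant summaries is as hard, up to constants, as a scalar nonparametric regression. This holds without any structure across nodes, and with far fewer networks than are needed to estimate the labelled law.

It remains open whether the rate of Theorem 1 can be attained in polynomial time, and how its constant grows with the average degree. Our proofs also use the lower bound $a>0$ and observed network positions. Removing the former, or replacing the latter by noisy covariates as in [5], would need further ideas.

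## Appendix A Proofs

### Proof of Proposition 1

It suffices to show that, for every invariant function $F$,
$$|\partial_HB_P(F)|^2\le C^k\,\mathrm{aut}(H)\,n^{k-v}\,B_P(F^2), \tag{A.1}$$
where $B_P(F)$ denotes the expectation. The proposition then follows on taking $F=\partial_HQ_P/Q_P$.

*Splitting off a homogeneous layer.* Put $p=a/(2n)$. A graph with law $B_P$ is the union of two independent graphs $A'$ and $A''$, defined as follows. The graph $A''$ contains each $e\not\subseteq S$ independently with probability $p$. The graph $A'$ has law $B_{P'}$, where $P'_e=(P_e-p)/(1-p)\in[a/(2n),b/n]$ for $e\not\subseteq S$, and $P'_e=P_e$ otherwise.

For $H'$ with no node in $S$, define
$$c_{H'}(G)=\mathbb E\Big[F(G\cup A'')\prod_{e\in H'}\frac{A''_e-p}{\sqrt{p(1-p)}}\Big].$$
Differentiating in the edge probabilities of $A''$ gives
$$\partial_HB_P(F)=\mathbb E\,c_H(A')\prod_{e\in H}\frac1{(1-P'_e)\sqrt{p(1-p)}}. \tag{A.2}$$
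The square of the product is at most $(Cn)^k$.

Let $\Gamma_0$ be the group of permutations fixing each node of $S$. Take an independent uniform $\pi\in\Gamma_0$, put $G=\pi A'$, and let $\phi$ be the restriction of $\pi$ to the nodes of $H$. By invariance, $c_H(A')=c_{\phi H}(G)$. Condition on $G$ and apply the Cauchy–Schwarz inequality. Each copy of $H$ arises from $\mathrm{aut}(H)$ injections, so
$$|\mathbb E\,c_H(A')|^2\le\Big(\mathbb E\sum_{\phi'}\mathbb P(\phi=\phi'\mid G)^2\Big)\cdot\mathrm{aut}(H)\,\mathbb E\sum_{H'\cong H}c_{H'}(G)^2. \tag{A.3}$$
By Bessel's inequality, the last expectation is at most $\mathbb EF(G\cup A'')^2=B_P(F^2)$. It remains to bound the first factor by $(C/n)^v$, since $v\le2k$.

*The nodes of $H$ cannot be located.* Let $i_1,\dots,i_v$ be these nodes. Let $\Gamma_t$ be the subgroup of $\Gamma_0$ fixing $i_1,\dots,i_t$, and put $Z_t=\sum_{\tau\in\Gamma_t}B_{P'}(\tau A')$. By Bayes' formula, the first factor in (A.3) equals $\mathbb E[Z_v/Z_0]$.

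The group $\Gamma_{t-1}$ is the disjoint union of the cosets $\Gamma_t\,(i_t\ u)$, where $u$ runs over the nodes outside $S\cup\{i_1,\dots,i_{t-1}\}$. There are at least $n/2$ such nodes. For $e\not\subseteq S$, the odds $P'_e/(1-P'_e)$ lie within a factor $K=4b/a$ of each other. Hence, with $d(\cdot)$ the degree in $A'$,
$$B_{P'}\big(\tau\,(i_t\ u)A'\big)\ge K^{-d(i_t)-d(u)}B_{P'}(\tau A').$$
Let $N$ be the number of edges of $A'$ not contained in $S$. Summing over $\tau$ and $u$ and using Jensen's inequality gives
$$Z_{t-1}\ge\tfrac n2\,K^{-d(i_t)-4N/n}\,Z_t.$$
Therefore
$$Z_v/Z_0\le(2/n)^v\prod_{e\not\subseteq S}K^{\gamma_eA'_e},\qquad\gamma_e=|e\cap\{i_1,\dots,i_v\}|+4v/n.$$
Here $\gamma_e\le4$ and $\sum_e\gamma_e\le3vn$. By convexity, $K^{\gamma_e}-1\le\gamma_eK^4/4$. Independence of the edges now gives $\mathbb E[Z_v/Z_0]\le(2/n)^v\exp(bK^4v)$. With (A.2) and (A.3), this proves (A.1). ∎

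### Proof of Proposition 2

*Counting shapes.* Call an isomorphism class of graphs without isolated nodes a *shape*. If the components of $H$ have $k_i$ edges and $v_i$ nodes, define the excess $j(H)=\sum_i(k_i-v_i)_+$. We claim that, for an absolute constant $C_0$,
$$\#\{\text{shapes with $k$ edges and excess $j$}\}\le C_0^k\,k^j. \tag{A.4}$$
There are at most $8^k$ possible lists $(k_i,v_i)_i$. A component consists of a spanning tree, which has at most $4^{k_i}$ shapes, and $s_i=k_i-v_i+1$ further edges. These edges can be chosen in at most $v_i^{2s_i}/s_i!\le\mathrm e^{v_i}v_i^{s_i}$ ways. If $s_i\ge1$ then $v_i\le k$, so in every case $v_i^{s_i}\le2^{v_i}k^{(k_i-v_i)_+}$. Multiplying over components proves (A.4).

Let $\kappa$ be a constant to be chosen. Call $H$ *light* if $j(H)\le2/\varepsilon+\kappa|H|/\log n$, and *heavy* otherwise. In (3.1), let $U$ collect the light terms with $1\le|H|\le D$, let $V$ collect the heavy terms with $|H|\le D$, and let $R$ collect the terms with $|H|>D$. The monomials $\xi^H$ are orthogonal, and are centred when $H\ne\emptyset$. Take $n_0$ so large that $2D\le n/2$.

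*Light terms.* A shape with $k\le D$ edges and $v$ nodes has at most $n^v/\mathrm{aut}(H)$ copies. By Proposition 1,
$$\sum_{H'\cong H}\mathbb E(\xi^{H'})^2\,\|\partial_{H'}Q_P\|_P^2\le(C\sigma^2)^k. \tag{A.5}$$
Since $k\le n$, (A.4) shows that there are at most $(k+1)C_0^kk^{2/\varepsilon}\mathrm e^{\kappa k}$ light shapes with $k$ edges. This is at most exponential in $k$. Summing a geometric series proves (1), if $\sigma_0$ is small enough given $\kappa$.

*Heavy terms.* Write $H=H_1\cup H_2$, where $H_2$ is the union of the tree components and $H_1$ is the rest. If $H_1$ has $k$ edges and $j=j(H)$, then $H_1$ has $k-j$ nodes, and $j>2/\varepsilon+\kappa k/\log n$.

Fix $H_1$. For $T\subseteq H_1$, let $P^T$ equal $1$ on $T$, $0$ on $H_1\setminus T$, and $P$ elsewhere. Then
$$\partial_{H_1}Q_P=\sum_{T\subseteq H_1}(-1)^{|H_1\setminus T|}Q_{P^T}.$$
Apply Proposition 1 to $P^T$, with $S$ the node set of $H_1$. This gives (A.5) for the copies of any forest that avoid $S$. Forests have excess zero. Hence, summing over the forests $H_2$ that occur with $H_1$ in $V$, including the empty one,
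$$\mathbb E\Big\|\sum_{H_2}\xi^{H_2}\partial_{H_2}Q_{P^T}\Big\|_1\le\Big(\sum_{t\ge0}(CC_0\sigma^2)^t\Big)^{1/2}\le2$$
for small $\sigma_0$. The sum over $H_2$ is independent of $\xi^{H_1}$, and $\mathbb E|\xi^{H_1}|\le(\Lambda/n)^k$. By (A.4), there are at most $C_0^kk^jn^{k-j}$ choices of $H_1$ for each $(k,j)$. Since $k/n\le n^{-\varepsilon}$ and $1\le j\le k$,
$$\mathbb E\|V\|_1\le2\sum_{k,j}(2C_0\Lambda)^k(k/n)^j\le2n^{-2}\sum_{k\ge1}k\,(2C_0\Lambda\,\mathrm e^{-\varepsilon\kappa})^k.$$
Choosing $\kappa=\kappa(\Lambda,\varepsilon)$ large proves (2).

*Remainder.* We have $Q_P(F)=B_P(\bar F)$, where $\bar F\in[0,1]$ is the average of $\mathbf 1_F$ over relabellings. Parseval's identity under $B_P$ gives
$$\sum_H\big(\partial_HQ_P(F)\big)^2\prod_{e\in H}P_e(1-P_e)=B_P(\bar F^2)\le1.$$
Since $\mathbb E\xi_e^2\le(2\sigma^2/a)P_e(1-P_e)$, orthogonality proves (3).

Finally, let $\sigma\le n^{-2}$. The terms with $|H|=1$ contribute at most $C\sigma^2$, by (A.5). For the others, averaging over permutations and Cauchy–Schwarz give
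$$\|\partial_HQ_P\|_P^2\le\sum_G\frac{(\partial_HB_P(G))^2}{B_P(G)}=\prod_{e\in H}\frac1{P_e(1-P_e)}.$$
They contribute at most $\sum_{k\ge2}(n^2\sigma^2/a)^k\le Cn^4\sigma^4\le C\sigma^2$. ∎

### Proof of Proposition 3

Enlarging the class, we may assume $a\le1\le b$. A binomial tail bound gives $q_{\mathbf P}(\mathcal T^c)\le n(\mathrm erb/\Delta)^\Delta\le n^{-6}$ for large $n$.

For the second claim, write $\lesssim$ for inequality up to a factor $\exp(n^{6/7+o(1)})$, uniformly in $\mathbf P$ and $Y\in\mathcal T$. Note that $C^\Delta=n^{o(1)}$ for every constant $C$. Put $W_l=nP_l$.

*Step 1: removing interactions within parts.* Fix a partition of $[n]$ into $s=\lceil n^{1/7}\rceil$ parts $I_1,\dots,I_s$ whose sizes differ by at most one. The number $q_{\mathbf P}(Y)$ is the mean, over uniform permutations $x$, of
$$\prod_l\prod_{i<j}P_l(x_i,x_j)^{Y^l_{ij}}\big(1-P_l(x_i,x_j)\big)^{1-Y^l_{ij}}.$$
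Let $\ell(x;Y)$ be this product with $P_l(x_i,x_j)$ replaced by $b/n$ whenever $i$ and $j$ lie in the same part. It is defined for every map $x$ sending different parts to disjoint sets, and it is a probability law in $Y$. The original product is at most $(1-b/n)^{-rn^2/s}\ell(x;Y)$. Conditioning on the sets $S_c=x(I_c)$ gives
$$q_{\mathbf P}(Y)\lesssim\max_{(S_c)}\mathbb E\,\ell(x;Y), \tag{A.6}$$
where the restrictions $x|_{I_c}$ are independent uniform bijections onto $S_c$. Fix $(S_c)$, and let $\mu_c$ be the uniform law on $S_c$.

When the coordinates outside $I_c$ are fixed, $\ell$ is proportional to $\prod_{i\in I_c}g_i(x_i)$, where
$$g_i(u)=\prod_{\substack{j\notin I_c,\ l\\Y^l_{ij}=1}}W_l(u,x_j)\prod_{\substack{j\notin I_c,\ l\\Y^l_{ij}=0}}\Big(1-\frac{W_l(u,x_j)}n\Big)\in\big[a^\Delta\mathrm e^{-2rb},\,b^\Delta\big]. \tag{A.7}$$
Let $\gamma=(b/a)^\Delta\mathrm e^{2rb}=n^{o(1)}$.

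*Step 2: sampling with replacement.* Bregman's theorem [4] states that an $N\times N$ zero-one matrix with all row sums equal to $t$ has permanent at most $(t!)^{N/t}$. We use its known extension to stochastic matrices (see [2]) and include the argument.

Put $N=|I_c|$ and $t=\lfloor N/\gamma\rfloor$. The matrix $X_{iu}=g_i(u)/\sum_{u'\in S_c}g_i(u')$ has row sums $1$ and entries at most $1/t$. Each row is therefore a convex combination of vectors having $t$ entries equal to $1/t$ and the others zero. The permanent is linear in each row, so $\mathrm{per}X\le t^{-N}(t!)^{N/t}$. Using $t!\le\mathrm et(t/\mathrm e)^t$,
$$\frac{\mathbb E\prod_{i\in I_c}g_i(x_i)}{\prod_{i\in I_c}\mu_c(g_i)}=\frac{N^N}{N!}\,\mathrm{per}X\le(\mathrm et)^{N/t}\le(\mathrm en)^{2\gamma}.$$
This holds whatever the other coordinates are. Applying it to each part in turn costs a factor $\exp(n^{1/7+o(1)})$. Thus (A.6) also holds with all $x_i$ independent and $x_i\sim\mu_c$ for $i\in I_c$.

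*Step 3: reducing the number of types.* Put $k=\lceil n^{2/7}\rceil$ and $\eta=\sqrt{(\log n)/k}$. Let $\nu_c$ be the empirical law of $k$ independent draws from $\mu_c$. For each $d\ge1$, there are at most $(rn)^d$ functions of the form $g(u)=\prod_{t=1}^dW_{l_t}(u,y_t)$ with all $y_t\notin S_c$. Each takes values in $[0,b^d]$. By Hoeffding's inequality, the bound
$$|\nu_c(g)-\mu_c(g)|\le(2b)^d\eta$$
fails for some $d$ and $g$ with probability at most $\sum_{d\ge1}2(rn)^dn^{-2\cdot4^d}<1$. Fix $\nu_c$ for which it always holds.

Expanding the second product in (A.7) gives
$$|\nu_c(g_i)-\mu_c(g_i)|\le\eta\,(2b)^\Delta(1+2b/n)^{rn}.$$
By the lower bound in (A.7), $\mu_c(g_i)\le(1+n^{-1/7+o(1)})\,\nu_c(g_i)$, again whatever the other coordinates are. Replacing $\mu_c$ by $\nu_c$ in each part in turn costs a factor $\exp(n^{6/7+o(1)})$. So (A.6) holds with independent $x_i\sim\nu_c$.

*Step 4: counting.* Now $\mathbb E\,\ell(x;\cdot)$ is the law of a blockmodel in which each node chooses uniformly among $k$ labels belonging to its part. It depends on $\mathbf P$ and $(S_c)$ only through an array of at most $r(sk)^2$ probabilities in $[a/n,b/n]$. Round these up to multiples of $n^{-2}$. This multiplies the probability of any $Y$ by at least $(1-2n^{-2})^{rn^2/2}\ge\mathrm e^{-2r}$.

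There are at most $(bn+2)^{r(sk)^2}=\exp(n^{6/7+o(1)})$ rounded arrays. On $\mathcal T$, we have shown that $q^*\lesssim$ the sum of their probability laws. Summing over $Y$ gives $\sum_{\mathcal T}q^*\le\exp(n^{6/7+o(1)})\le\exp(n^{7/8})$. ∎

### Proof of Proposition 4

We may assume $\delta\le1$. It suffices to find an estimator that is a signed measure, because replacing it by a nearest $Q_{\hat P}$ in $\|\cdot\|_1$, with $\hat P\in\mathcal P(a,b)$, at most doubles the error.

Put $\hat P_g=\sum_{l\in J_g}w_lA_l$ and $\bar P_g=\sum_{l\in J_g}w_lP_l$. For large $n$, $\bar P_g\in\mathcal P(a/2,2b)$. By (4.1), $\hat P_g-\bar P_g$ is a $(\sigma_0,\Lambda)$-noise.

If $M\ge n^4$, the average of these noises is a $(\sigma_0/\sqrt M,\Lambda)$-noise. The last assertion of Proposition 2 and (2.1) then prove the claim for the unlabelled law of $M^{-1}\sum_g\hat P_g$. From now on let $M<n^4$, and put $D=n^{7/8}$.

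*Reduction to a prior.* The estimators with values in the probability simplex form a compact convex set. The Bayes risk is convex and continuous in the estimator, and affine in the prior. By the minimax theorem [9], the minimax risk is the supremum of the optimal Bayes risks over finitely supported priors on $\Theta_\delta$. Fix such a prior $\Pi$ and draw $\theta\sim\Pi$.

Let $Y_g$ be the networks in $J_g$ after a common uniform relabelling, chosen independently for each group. Put $Y=(Y_1,\dots,Y_M)$. Draw $\theta'=(P',\dots)$ from the posterior $\Pi(\cdot\mid Y)$, independently of everything else given $Y$. By convexity, the optimal Bayes risk is at most $\mathbb E\,\mathrm{TV}(Q_P,Q_{P'})$.

*Symmetrization.* Let $p_g(\cdot\mid Y_{-g})$ be the conditional law of $Y_g$ given the other groups. Define
$$\mathcal G=\big\{Y_g\in\mathcal T\text{ and }q^*(Y_g)\le\mathrm e^{2D}p_g(Y_g\mid Y_{-g})\text{ for all }g\big\}.$$
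Given $Y_{-g}$, the values in $\mathcal T$ that violate the second condition have total probability at most $\mathrm e^{-2D}\sum_{\mathcal T}q^*$. Proposition 3 therefore gives $\mathbb P(\mathcal G^c)\le M(n^{-6}+\mathrm e^{-D})\le2n^{-2}$.

The signed measure $\tilde Q=M^{-1}\sum_gQ_{\hat P_g}$ is a function of $Y$, since $Q_{\hat P_g}$ is unchanged by relabelling group $g$. Choose an event $F=F(\theta,\theta')=F(\theta',\theta)$ with $|Q_P(F)-Q_{P'}(F)|=\mathrm{TV}(Q_P,Q_{P'})$. The triples $(\theta,\theta',Y)$ and $(\theta',\theta,Y)$ have the same law. The triangle inequality therefore gives
$$\mathbb E\,\mathrm{TV}(Q_P,Q_{P'})\le2n^{-2}+2\,\mathbb E\big[|\tilde Q(F)-Q_P(F)|\mathbf 1_{\mathcal G}\big]. \tag{A.8}$$
Write $Q_g=Q_{\bar P_g}$, and apply Proposition 2 conditionally on $\theta$:
$$\tilde Q-Q_P=\frac1M\sum_g\big\{(Q_g-Q_P)+U_g+V_g+R_g\big\}.$$
The first term contributes at most $C\delta$ to (A.8), by (2.1). The terms $V_g$ contribute at most $Cn^{-2}$.

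*The terms $U_g$.* Given $\theta$, these are independent and centred. Let $\Omega_g=\{G:Q_g(G)\le4Q_P(G)\}$. Then
$$\mathbb E\Big\|\frac1M\sum_gU_g\mathbf 1_{\Omega_g}\Big\|_P^2\le\frac4{M^2}\sum_g\mathbb E\|U_g\|_{\bar P_g}^2\le\frac CM.$$
Outside $\Omega_g$ we have $Q_g\le4(\sqrt{Q_g}-\sqrt{Q_P})^2$. By Cauchy–Schwarz and (2.1),
$$\|U_g\mathbf 1_{\Omega_g^c}\|_1\le2\,\mathsf h(Q_g,Q_P)\,\|U_g\|_{\bar P_g}\le C\delta\,\|U_g\|_{\bar P_g}.$$
Hence $\mathbb E\|M^{-1}\sum_gU_g\|_1\le C(M^{-1/2}+\delta)$.

*The terms $R_g$.* The event $F$ depends on group $g$ through $\theta'$, so Proposition 2(3) does not apply directly. Let $q_{\vartheta,g}\le q^*$ be the law of $Y_g$ under the parameter $\vartheta$. On $\mathcal G$, Bayes' formula gives
$$\Pi(\vartheta\mid Y)=\Pi(\vartheta\mid Y_{-g})\,\frac{q_{\vartheta,g}(Y_g)}{p_g(Y_g\mid Y_{-g})}\le\mathrm e^{2D}\,\Pi(\vartheta\mid Y_{-g}).$$
Given $\theta$, the measure $R_g$ is independent of $Y_{-g}$, and each $F(\theta,\vartheta)$ is a fixed event. Consequently
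$$\mathbb E\big[|R_g(F)|\mathbf 1_{\mathcal G}\big]\le\mathrm e^{2D}\,\mathbb E\sum_\vartheta\Pi(\vartheta\mid Y_{-g})\,\big|R_g(F(\theta,\vartheta))\big|\le\mathrm e^{2D}\mathrm e^{-3D}.$$
Insert these bounds in (A.8) and use $\mathrm e^{-D}\le n^{-2}\le M^{-1/2}$. The result is at most $C(M^{-1/2}+\delta)$, uniformly in $\Pi$. ∎

### Proof of Theorem 1

Put $N_*=\min\{m,(m^\beta/(L\sqrt n))^{2/(2\beta+1)}\}$, with $N_*=m$ if $L=0$. Then
$$\psi=\min(1,N_*^{-1/2}),\qquad L\sqrt n\,(N_*/m)^\beta\le N_*^{-1/2}. \tag{A.9}$$

*Upper bound.* Let $r$ be a constant, chosen below. If $N_*<r$, the bound is trivial. Otherwise put $M=\lfloor N_*/r\rfloor$ and $h=rM/m$. Choose an integer $l_0\in[0,m-rM]$ with $z\in[l_0/m,l_0/m+h]$, and set
$$J_g=\{l_0+g+tM:0\le t<r\},\qquad g=1,\dots,M.$$
Rescale the window to $[0,1]$, so that $z_l$ becomes $u_l$ and $z$ becomes $u$. Each group has one point in each interval $(t/r,(t+1)/r]$.

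Let $\varphi(u)=(1,u,\dots,u^{\beta_0})^\top$. The matrix $\Xi_g=r^{-1}\sum_{l\in J_g}\varphi(u_l)\varphi(u_l)^\top$ is within $O(1/r)$ of the positive definite matrix $\int_0^1\varphi\varphi^\top$. For large $r$, define
$$w_l=r^{-1}\varphi(u)^\top\Xi_g^{-1}\varphi(u_l),\qquad l\in J_g.$$
These weights satisfy $|w_l|\le C_\beta/r$. Within each group they reproduce the value at $z$ of any polynomial of degree at most $\beta_0$.

Take $\Lambda=2bC_\beta$, which determines $\sigma_0$. Then take $r$ so large that $bC_\beta^2/r\le\sigma_0^2$, so that (4.1) holds. By Taylor's theorem, $(P(z),P(z_1),\dots,P(z_m))\in\Theta_\delta$ with $\delta=CL\sqrt n\,h^\beta$. Proposition 4 and (A.9) bound the risk by $CN_*^{-1/2}$.

*Lower bound.* Let all pairs have the same probability $f(\cdot)/n$. Compare
$$f_0\equiv\frac{a+b}2\qquad\text{and}\qquad f_1=f_0+\frac{c_1\psi}{\sqrt n}\,K\big(m\psi^2(\cdot-z)\big),$$
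where $c_1$ is a small constant. If $N_*=m$, take $K\equiv1$. Otherwise take a smooth $K$ supported in $[-1,1]$, with $0\le K\le K(0)=1$. In that case $\psi^{2\beta+1}m^\beta/\sqrt n\le L$. So both curves belong to $\mathcal M(\beta,L)$ when $c_1$ is small.

The curves differ at no more than $3\psi^{-2}$ design points. Each of these contributes at most $Cc_1^2\psi^2$ to the Kullback–Leibler divergence between the laws of the data, which is therefore bounded.

To separate the targets, use the edge count, which is $\mathrm{Bin}(N,p)$ with $N=\binom n2$. Let $k=\lceil Nf_0/n\rceil$. For $|p-f_0/n|\le n^{-3/2}$, the local limit theorem gives
$$\frac{d}{dp}\mathbb P\{\mathrm{Bin}(N,p)\ge k\}=N\,\mathbb P\{\mathrm{Bin}(N-1,p)=k-1\}\ge cn^{3/2}.$$
The two targets are thus at distance at least $cc_1\psi$. Le Cam's two-point bound completes the proof. ∎

### Proof of Theorem 2

Fix an integer $K$. In each case we construct matrices $P_t$, $t\in[0,\infty)^K$, which belong to the model for large $n$. We also construct an invariant statistic $X_n\in\mathbb R^K$ with the following property. Every sequence of $n$ has a subsequence along which, under $P_0$,
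$$X_n\Rightarrow N(0,\Sigma),\qquad\log\mathcal L_t=t^\top X_n-\tfrac12t^\top\Sigma t+o_{\mathbb P}(1). \tag{A.10}$$
Here $\Sigma$ is positive definite, and $\mathcal L_t$ is the likelihood ratio of one observation under $P_t$ against $P_0$.

We first show that this suffices. By Le Cam's third lemma, $X_n\Rightarrow N(\Sigma t,\Sigma)$ under $P_t$. Fix $\lambda>0$ and take $t_i=t_*+\lambda\Sigma^{-1/2}\mathbf e_i$ for $i\le K$, where the $\mathbf e_i$ are the coordinate vectors and $t_*$ makes all coordinates positive. Since $X_n$ is invariant, the laws $Q_{P_{t_i}}$ have pairwise distances at least $2\Phi(\lambda/\sqrt2)-1-o(1)$, where $\Phi$ is the standard normal distribution function.

The best probability of identifying a uniformly chosen $i$ is $K^{-1}\mathbb E_0\max_i\prod_l\mathcal L_{t_i}(A_l)$. The products have mean one, as do their limits in law, so they are uniformly integrable. This probability thus converges to its value in the Gaussian shift experiment,
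$$K^{-1}\mathbb E\max_i\exp\big(\lambda\sqrt m\,Z_i-m\lambda^2/2\big)\le\big(\mathrm e^{m\lambda^2}/K\big)^{1/2},$$
where the $Z_i$ are independent standard normal variables. An estimate whose error is below half the separation identifies $i$. Letting $K\to\infty$ and then $\lambda\to\infty$ gives the bound $1/2$.

In both constructions, put $p=(a+b)\rho_n/2$, with $\rho_n=1/n$ in case (b), and put $d=np$. We use matrices with
$$\frac{P_{ij}}{1-P_{ij}}=\frac p{1-p}\,\omega_i\omega_j,\qquad1\le\omega_i\le\bar\omega=\sqrt{2b/(a+b)}.$$
These belong to the model. Fix $1<y_1<\dots<y_K<\bar\omega$, and let $d_i$ be the degree of node $i$.

*(a)* Split the nodes into nearly equal classes $I_1,\dots,I_K$, and set $\omega_i=y_k\exp(t_k/\sqrt{nd})$ on $I_k$. Let $\mu_k$ be the expected degree in $I_k$ under $P_0$. Up to a constant, $\log\mathcal L_t$ equals $t^\top X'_n$, where
$$X'_{n,k}=(nd)^{-1/2}\sum_{i\in I_k}(d_i-\mu_k).$$
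This vector is a sum of independent, uniformly small edge terms. Its covariance is bounded above, and it is bounded below because of the edges within classes. Along a subsequence on which the covariance converges, its cumulant generating function converges to $t^\top\Sigma t/2$. This gives (A.10) for $X'_n$.

It remains to replace $X'_n$ by an invariant statistic. The $\mu_k$ differ by at least $4cd$ for some $c>0$. Let $\phi_k$ be a $1$-Lipschitz function equal to $x-\mu_k$ when $|x-\mu_k|\le cd$, and to zero when $|x-\mu_k|\ge2cd$. Then
$$T_k=\sum_i\phi_k(d_i)-\sum_{i\in I_k}(d_i-\mu_k)=\sum_ih_i(d_i),$$
where each $h_i$ is $2$-Lipschitz and vanishes within distance $cd$ of $\mathbb E_0d_i$. Flipping one edge changes $T_k$ by at most $4$. By Chebyshev's inequality, it changes $T_k$ with probability only $O(1/d)$. The Efron–Stein inequality gives $\mathrm{Var}_0T_k=O(n)=o(nd)$. So we may take $X_{n,k}$ to be the centred version of $(nd)^{-1/2}\sum_i\phi_k(d_i)$.

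*(b)* Give weight $y_k$ to $s_k=\lfloor t_k\sqrt n\rfloor$ nodes for each $k$, and weight $1$ to the others. Then $P_0\equiv d/n$. Put $s=\sum_ks_k$ and $S_k=n^{-1}\sum_iy_k^{d_i}$. Averaging over the locations of the $s$ weighted nodes shows that
$$\mathcal L_t=\mathrm{const}\cdot\zeta_n\prod_kS_k^{s_k}.$$
Here $\zeta_n$ is the probability, given the graph, that $s$ independent draws of a node are all distinct, when $s_k$ of the draws use the probabilities $y_k^{d_i}/(nS_k)$.

We use the following theorem of Janson [14]. In $G(n,d/n)$, let $Z\sim\mathrm{Poisson}(d)$ and let $g$ range over finitely many functions of at most exponential growth. Then the sums $n^{-1/2}\sum_i\{g(d_i)-\mathbb Eg(Z)\}$ are jointly asymptotically centred normal, with covariances
$$\mathrm{Cov}(g(Z),\tilde g(Z))+d^{-1}\mathrm{Cov}(g(Z),Z)\,\mathrm{Cov}(\tilde g(Z),Z).$$
Put $u_k=y_k-1$ and $X_{n,k}=\sqrt n\,(S_k\mathrm e^{-du_k}-1)$. Then $X_n\Rightarrow N(0,\Sigma)$, with
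$$\Sigma_{kk'}=\mathrm e^{du_ku_{k'}}-1+du_ku_{k'}.$$
Expanding the exponential shows that $\Sigma$ is positive definite, because the $u_k$ are distinct and nonzero.

With probability tending to one, $\max_id_i\le\Delta$, so every draw probability is at most $n^{-1+o(1)}$. The averages $n^{-1}\sum_i(y_ky_{k'})^{d_i}$ converge in probability. Hence so does the conditional expected number $\alpha_n$ of coinciding pairs of draws, and its limit is a constant. The Chen–Stein bound [1] gives $|\zeta_n-\mathrm e^{-\alpha_n}|\le s^3n^{-2+o(1)}=o(1)$. It follows that $\log\mathcal L_t=t^\top X_n+c_n(t)+o_{\mathbb P}(1)$ for deterministic $c_n(t)$.

Finally, let $\pi,\pi'$ be independent uniform permutations, and let $I,I'$ be the preimages of the weighted nodes under them. Then
$$\mathbb E_0\mathcal L_t^2=\mathbb E\prod_e\Big(1+\frac{(P_{t,\pi e}-p)(P_{t,\pi'e}-p)}{p(1-p)}\Big)\le\mathbb E\exp\big(C|I\cap I'|+Cs^2/n\big)=O(1),$$
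because only pairs meeting both $I$ and $I'$ contribute, and $\mathbb E\,\mathrm e^{C|I\cap I'|}\le(1+\mathrm e^Cs/n)^s$. So $\mathcal L_t$ is uniformly integrable. Since $\mathbb E_0\mathcal L_t=1$, we must have $c_n(t)\to-t^\top\Sigma t/2$. This is (A.10). ∎

### Proof of Theorem 3

Put $\bar P=\sum_lw_lP(z_l)\in\mathcal P(a,b)$. Then $\hat P-\bar P$ is a $(\sigma,2b)$-noise with $\sigma^2=b\|w\|_2^2$. The measures $B$ and $Q$ agree on invariant events. By (2.1), it therefore suffices to show that
$$\mathbb E\max_{F\in\mathcal F}|Q_{\hat P}(F)-Q_{\bar P}(F)|\le C\sigma.$$
This is trivial if $\sigma>\sigma_0$. If $\sigma\le n^{-2}$, it follows from the last assertion of Proposition 2. In the remaining range, that proposition bounds the left side by
$$\mathbb E\|U\|_1+\mathbb E\|V\|_1+\Big(\sum_{F\in\mathcal F}\mathbb E\,R(F)^2\Big)^{1/2}\le C\sigma+n^{-2}+(2\mathrm e\sigma^2/a)^{D/2}\le C\sigma.$$
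For $\beta\le1$ and $N_*\ge1$, put equal weights on the $\lceil N_*\rceil$ design points nearest to $z$ and apply (A.9). If $N_*<1$, then $\psi=1$ and there is nothing to prove. ∎
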